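# SHARP LIMITS ON DISCARDING TRAINING DATA IN BOTTOM–UP LEARNING OF GRID-MAZE POMDP MODELS

Claude

*Autonomous unpublished manuscript*

Hierarchical models of partially observable Markov decision processes (POMDPs) can be learned layer by layer. The algorithm of Itoh *et al.* (2015) shortens the training data of each layer by discarding steps that the lower layers already explain. We determine how much can be discarded in grid mazes with two-way passages, a fixed observation set, and uniformly random actions. In the worst planar maze, lower layers with $k$ beliefs in total must keep a fraction $(5\pi+o(1))/\ln\ln k$ of the data, and one maze-independent layer attains this bound. Discarding all predictable steps lowers the constant only to $4\pi$. If $k\to\infty$ and $k=o(n/\ln n)$, these lower bounds hold in almost every randomly labeled room with $n$ cells, even for layers designed for that room. This range is nearly exact: with at least four labels, the kept fraction is $(\ln n)^{-1+o(1)}$ for $n(\ln\ln n)^{15}/\ln n\le k\le n/2$. In a three-dimensional random room, about 94.1% of the data must be kept throughout the first range.

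**Keywords:** partially observable Markov decision processes, hierarchical models, bottom-up learning, lower bounds, random walks.

## 1. Introduction

Partially observable Markov decision processes (POMDPs) describe agents that act without seeing the state of their environment (Kaelbling *et al.*, 1998). When the environment is unknown, a model has to be learned from a history of actions and observations. Hierarchical models allow this task to be divided among several layers.

Itoh *et al.* (2015) proposed a bottom-up algorithm in which each layer is a finite state machine (FSM). Once the lower layers are fixed, the algorithm deletes the steps that they can both predict and predictably undo. These steps are called *OPM transitions*. The authors proved that, in deterministic environments without action-observation loops, an upper layer can still achieve perfect prediction. The cost of optimizing that layer grows with the number of steps that remain. In their experiments on buildings, up to 99.2% of the steps were deleted.

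Those buildings, however, repeat a single corridor many times. The experiments do not tell us how much can be deleted in other mazes, or how much better lower layers or a better deletion rule could help.

In this paper, we answer these questions for grid mazes, the first class of environments treated by Itoh *et al.* If the lower layers have $k$ beliefs in total, then the smallest kept fraction that can be guaranteed in all planar mazes is

$$\frac{5\pi+o(1)}{\ln\ln k}.$$

Thus the number of beliefs needed to guarantee a kept fraction $\varepsilon$ is doubly exponential in $1/\varepsilon$. The best rule that deletes only predictable steps replaces $5\pi$ by $4\pi$. In the worst case, the OPM rule is therefore asymptotically within a factor of exactly $5/4$ of the optimum.

We also identify a hard example, an open room with random observations. Complete knowledge of such a room with $n$ cells gives the designer of the lower layers no asymptotic advantage while $k=o(n/\ln n)$. With at least four labels, we construct a slightly larger layer that does much better, and we show that it is nearly optimal up to $k=n/2$.

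Three restrictions apply throughout. Passages can be used in both directions, the observation set is fixed, and actions are uniformly random, as in the exploration policy of Itoh *et al.* Our results are asymptotic and do not conflict with their measurements.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the main theorems, Section 5 treats two further kinds of rooms, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Related work

The closest work is that of Itoh *et al.* (2015), whose definitions we use. They proved that discarding is safe and measured the discarded fraction. We know of no earlier bounds on that fraction.

Layered FSMs have been studied as automata cascades, with bounds on their size (Maler and Pnueli, 1990) and sample complexity (Ronca *et al.*, 2023). Other studies consider models that make only some predictions (Talvitie and Singh, 2011), prediction from short windows (Sharan *et al.*, 2018), and finite-memory control (Kutay *et al.*, 2026). Our quantity is different: it is the frequency of steps that an arbitrary FSM cannot handle with certainty.

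A random room is a random walk in random scenery. Dvoretzky and Erdős (1951) showed that a planar walk visits about $\pi T/\ln T$ cells in $T$ steps. The link between this range and the information in the scenery is known from ergodic theory (Aaronson, 2012; Deligiannidis and Kosloff, 2017), and it explains the order $1/\ln\ln k$. Here we must also handle machines chosen after the scenery, arbitrary walls, and the mutuality condition.

Several tools are borrowed. Algorithm 1 is a flush-when-full cache, analyzed in the manner of Sleator and Tarjan (1985). Our lower bound uses the inequality of Finner (1992) to obtain a tail bound like that of Gavinsky *et al.* (2015). The construction for Theorem 3 stores data only up to a coset, as in coding with side information (Wyner, 1974). A logarithmic saving in states is also familiar from automata for finite languages (Champarnaud and Pin, 1989).

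## 3. Problem setup

This section defines the environments, the agent, and the quantity to be minimized.

**3.1. Environment.** A deterministic POMDP has states $S$, actions $A$, observations $O$, a transition function $\delta:S\times A\to S$, and an observation function $\gamma:S\times A\to O$.

**Definition 1.** (*Maze*) A *maze* is a finite connected subgraph of $\mathbb Z^D$, $D\ge2$. Its $n$ vertices, called *cells*, are the states. The actions are the $d=2D$ unit vectors, and $O$ is the disjoint union of $O_{\rm move}$ and $O_{\rm stay}$.

- If $s$ and $s+a$ are joined, then $\delta(s,a)=s+a$ and $\gamma(s,a)\in O_{\rm move}$. We call $\gamma(s,a)$ the *label* of this directed edge.
- Otherwise the step is *blocked*: $\delta(s,a)=s$ and $\gamma(s,a)\in O_{\rm stay}$.

A maze with $D=2$ is called *planar*.

Planar mazes belong to the class $C_1$ of Itoh *et al.*, so they have no action-observation loops by Theorem 5 of that paper. Its proof applies in every dimension.

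**Definition 2.** (*Random room*) The *random room* has the cells $\{1,\dots,L\}^D$, all edges between adjacent cells, and one symbol in $O_{\rm stay}$. Its labels are independent and uniform on $O_{\rm move}=\mathbb Z_r$, where $r\ge2$.

The labels are drawn once, so the resulting environment is deterministic. The phrase *with high probability* refers to this draw as $n=L^D\to\infty$. Constants may depend on $D$ and $O$, and all distances are $\ell^1$ distances.

**3.2. Agent.** The lower layers form one FSM with a set $B$ of beliefs and an update function $U:B\times A\times O\to B$. For a stack of several layers, $B$ is the set of joint configurations (Itoh *et al.*, 2015, Section 4.3).

Actions are independent and uniform. The pair $(s,b)$ is then a Markov chain, which eventually enters a closed strongly connected region $R\subseteq S\times B$. The walk on cells has a symmetric transition matrix. Hence the cell is uniform under the stationary distribution of $R$.

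**Definition 3.** (*OP and OPM transitions*; Itoh *et al.*, 2015) For a belief $b$ occurring in $R$, the pair $(b,a)$ is *observation-predictable* (*OP*) if $\gamma(s,a)$ is the same for all $s$ with $(s,b)\in R$. It then leads to a unique belief $b'$. It is *OPM* if, in addition, some OP pair $(b',a')$ leads to $b$.

**3.3. Goal.** We wish to make the history that remains after discarding as short as possible.

**Definition 4.** (*Kept fraction*) The *kept fraction* is the stationary probability that a step is not OPM. For a maze $E$, let $\kappa_k(E)$ be its minimum over all FSMs with at most $k$ beliefs and all their regions $R$. Define $\kappa_k^{\rm OP}(E)$ in the same way with OP in place of OPM.

The minimizing FSM may depend on $E$, so lower bounds on $\kappa_k$ apply to every method of learning the lower layers. The quantity $\kappa_k^{\rm OP}$ also limits changes to the deletion rule. At a discarded step, the prediction is made from $(b,a)$ alone. Hence a rule that discards pairs $(b,a)$ and preserves perfect prediction can discard only OP pairs.

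## 4. Limits on discarding

**4.1. Overview.** We first explain informally where the constants come from. An FSM with $k$ beliefs can remember on the order of $\ln k$ labels, which covers a period of $T=(\ln k)^{1+o(1)}$ steps. During this period, a planar walk finds new cells at rate $\pi/\ln T$, and it eventually uses about two edges per cell.

Each edge has two labels to be learned, which gives $4\pi$. Under the OPM rule, a step is kept until both labels are known. An edge is crossed on average $3/2$ times in its first direction before it is first crossed backward. It therefore costs $5/2$ kept steps, which gives $5\pi$.

**4.2. A layer for all mazes.** Algorithm 1 keeps a local map with fewer than $m$ entries.

**Algorithm 1.** Updating the local map.

> The belief consists of an offset $x\in\mathbb Z^D$ and a table. Initially $x=0$ and the table is empty. After action $a$ and observation $o$, do the following.
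>
> **Step 1.** If the table has no entry for $(x,a)$, insert $(x,a)\mapsto o$.
>
> **Step 2.** If $o\in O_{\rm move}$, replace $x$ by $x+a$.
>
> **Step 3.** If the table has $m$ entries, erase it and set $x=0$.

**Theorem 1.** *For a suitable $m=\Theta(\ln k)$, Algorithm 1 has at most $k$ beliefs. In every planar maze, its kept fraction is at most $(5\pi+o(1))/\ln\ln k$. Insertions have frequency at most $(4\pi+o(1))/\ln\ln k$, and all other steps are OP. The error terms tend to zero as $k\to\infty$, uniformly over the mazes.*

*Proof.* See Appendix A1. ■

The second bound is attained by a safe rule, namely keeping only the insertions. Let the upper layer store the cell that corresponds to offset $0$. This cell changes only at kept steps, and together with $x$ it determines the state. Perfect prediction is therefore preserved.

**4.3. A matching lower bound.** In a random room, no layer of moderate size is asymptotically better than Algorithm 1.

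**Theorem 2.** *Let $k\to\infty$ with $k=o(n/\ln n)$. With high probability, the planar random room $E$ satisfies*

$$\kappa_k(E)=\frac{5\pi+o(1)}{\ln\ln k},\qquad \kappa_k^{\rm OP}(E)=\frac{4\pi+o(1)}{\ln\ln k}.$$

*Proof.* See Appendix A2. ■

The proof counts the labels that an FSM predicts, within a short window, before it has seen them. The belief at the start of the window accounts for $O(\ln k)$ such labels. The update function contains $O(k\ln k)$ bits, but these must be shared among all $n$ starting cells.

Taking $L=k$ in Theorem 2 and using Theorem 1 gives the worst case.

**Corollary 1.** *For a fixed observation set with $|O_{\rm move}|\ge2$, the suprema of $\kappa_k$ and $\kappa_k^{\rm OP}$ over planar mazes are $(5\pi+o(1))/\ln\ln k$ and $(4\pi+o(1))/\ln\ln k$, respectively.*

As $\varepsilon\to0$, guaranteeing a kept fraction $\varepsilon$ thus takes $\exp\exp((5\pi+o(1))/\varepsilon)$ beliefs. If the layers have bounded size, their number must be exponential in $1/\varepsilon$.

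**4.4. Larger layers.** For $k\ge n$, the belief can equal the cell, so $\kappa_k=0$. One might expect Theorem 2 to hold for all $k=o(n)$. Instead, the kept fraction drops near $n/\ln n$ and then stays almost level.

**Theorem 3.** *Let $r\ge4$. There is a constant $c>0$ such that, with high probability, the planar random room $E$ satisfies*

$$\frac{c}{\ln n}\le\kappa_k(E)\le\frac{(\ln\ln n)^9}{\ln n}\qquad\text{whenever}\qquad \frac{n(\ln\ln n)^{15}}{\ln n}\le k\le\frac n2 .$$

*Proof.* See Appendix A3. ■

For the upper bound, distant patches of the room that look alike share their beliefs. They are grouped so that they differ only near a sparse set of *stations*. At a station, the agent reads a few labels, recovers its exact position, and switches to the map of the next patch.

## 5. Further examples

The same arguments give exact answers for two other kinds of rooms. In this section, $k\to\infty$ and $k=o(n/\ln n)$.

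**5.1. Rooms in higher dimensions.** For $D\ge3$, let $G$ be the expected number of visits of the simple random walk on $\mathbb Z^D$ to its starting point, including time zero.

**Theorem 4.** *For $D\ge3$, the random room $E$ satisfies, with high probability,*

$$\kappa_k(E)=\frac{2d-1}{d+G-1}-\frac{d}{d+2G-1}+o(1),\qquad \kappa_k^{\rm OP}(E)=\frac{d}{d+G-1}+o(1).$$

*Proof.* The lower bounds follow from Lemmas A1(ii) and A4. For the upper bounds, apply Lemmas A1(ii) and A2 with $m$ and $T$ as in the proof of Theorem 1. A window meets the boundary with probability $O(T/L)=o(1)$. ■

For $D=3$, we have $G=1.516\ldots$ (Watson, 1939), and the two limits are approximately $0.941$ and $0.921$. In the limit, the OPM rule discards less than 6% of the data.

**5.2. Rooms with numbered cells.** Within the buildings of Itoh *et al.*, the observation after a move depends only on the cell entered. For a random room, this restriction changes only the constant.

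**Theorem 5.** *Give the cells of a planar room independent uniform numbers from $\mathbb Z_r$, $r\ge2$, each observed on entering its cell. With high probability, both $\kappa_k$ and $\kappa_k^{\rm OP}$ equal $(\pi+o(1))/\ln\ln k$.*

*Proof.* Call a step *fresh* if it enters a cell not entered earlier in its window. On $\mathbb Z^2$, a window of $T$ steps has $(\pi+o(1))T/\ln T$ fresh steps on average (Dvoretzky and Erdős, 1951).

For the lower bound, use the proof of Lemma A4 with the cell numbers as the independent variables. An OP move announces the number of the cell entered, so every fresh OP step is a guess. Each cell has at most four edges, so the bound on $\eta$ changes only by a constant factor.

For the upper bound, let Algorithm 1 store the numbers of the cells entered, retaining that of the current cell at each erasure. Adjacent cells of a room are always joined, so every step to a stored cell is OPM. The proof of Lemma A2 now applies with fresh steps in place of novel steps and $m-1$ in place of $m$. Windows that meet the boundary add $O(T/L)$. ■

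## 6. Conclusion

We determined the worst-case amount of training data that bottom-up learning can discard in planar mazes under random exploration. Neither better lower layers nor another rule for discarding predictable steps can improve the order $1/\ln\ln k$. Large savings from small layers therefore require special structure in the environment, such as repeated corridors.

One remaining problem is to locate the drop in Theorem 3 exactly, since our bounds leave a factor $(\ln\ln n)^{O(1)}$ in $k$. Another is to find the corresponding limits for policies that explore the whole maze without choosing actions uniformly.

## References

Aaronson, J. (2012). Relative complexity of random walks in random sceneries, *Annals of Probability* **40**(6): 2460–2482.

Champarnaud, J.-M. and Pin, J.-E. (1989). A maxmin problem on finite automata, *Discrete Applied Mathematics* **23**(1): 91–96.

Deligiannidis, G. and Kosloff, Z. (2017). Relative complexity of random walks in random scenery in the absence of a weak invariance principle for the local times, *Annals of Probability* **45**(4): 2505–2532.

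Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space, *Proceedings of the 2nd Berkeley Symposium on Mathematical Statistics and Probability*, pp. 353–367.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities, *Annals of Probability* **20**(4): 1893–1901.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions, *Random Structures & Algorithms* **47**(1): 99–108.

Itoh, H., Fukumoto, H., Wakuya, H. and Furukawa, T. (2015). Bottom-up learning of hierarchical models in a class of deterministic POMDP environments, *International Journal of Applied Mathematics and Computer Science* **25**(3): 597–615.

Kaelbling, L.P., Littman, M.L. and Cassandra, A.R. (1998). Planning and acting in partially observable stochastic domains, *Artificial Intelligence* **101**(1–2): 99–134.

Kutay, E., Eryilmaz, A. and Shroff, N. (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design, arXiv:2611.03414.

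Lawler, G.F. (1991). *Intersections of Random Walks*, Birkhäuser, Boston, MA.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*, Cambridge University Press, New York, NY.

Maler, O. and Pnueli, A. (1990). Tight bounds on the complexity of cascaded decomposition of automata, *Proceedings of the 31st Symposium on Foundations of Computer Science (FOCS)*.

Ronca, A., Knorozova, N.A. and De Giacomo, G. (2023). Automata cascades: Expressivity and sample complexity, *Proceedings of the 37th AAAI Conference on Artificial Intelligence*, arXiv:2211.14028.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory, *Proceedings of the 50th Symposium on Theory of Computing (STOC)*.

Sleator, D.D. and Tarjan, R.E. (1985). Amortized efficiency of list update and paging rules, *Communications of the ACM* **28**(2): 202–208.

Talvitie, E. and Singh, S. (2011). Learning to make predictions in partially observable environments without a generative model, *Journal of Artificial Intelligence Research* **42**: 353–392.

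Watson, G.N. (1939). Three triple integrals, *Quarterly Journal of Mathematics* **10**: 266–276.

Wyner, A.D. (1974). Recent results in the Shannon theory, *IEEE Transactions on Information Theory* **20**(1): 2–10.

## Appendix

Here we prove Theorems 1–3. Within a window of consecutive steps, a step $(s,a)$ is *new* if this pair has not occurred earlier in the window. It is *novel* if it is new, or if it is a move and $(s+a,-a)$ has not occurred earlier. Let $\Lambda_T$ and $\Lambda_T'$ be the expected numbers of novel and new steps, respectively, in $T$ steps of the walk on $\mathbb Z^D$.

### A1. Proof of Theorem 1

We first count novel steps and show that walls cannot increase the leading constant.

**Lemma A1.** *The following hold as $T\to\infty$.*

(i) *For $D=2$, $\Lambda_T\sim5\pi T/\ln T$ and $\Lambda_T'\sim4\pi T/\ln T$.*

(ii) *For $D\ge3$, $\Lambda_T/T$ and $\Lambda_T'/T$ tend to the two constants in Theorem 4.*

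(iii) *Uniformly over planar mazes, a window of $T$ steps from a uniform cell has on average at most $(5\pi+o(1))T/\ln T$ novel steps and $(4\pi+o(1))T/\ln T$ new steps. It crosses any given edge with probability $O(T/(n\ln T))$.*

*Proof.* Condition on a step $(s,a)$ that is preceded by $t$ steps. Read backward, those steps form a random walk from $s$, with moves reversed and blocked steps unchanged.

Suppose that the step crosses $f=(s\to s')$, and let $\bar f$ be the reverse edge. The step is novel with the probability $\varphi_t$ that a walk from $s$ has not crossed both $f$ and $\bar f$ within $t$ steps. It is new with the probability $\varphi_t'$ that the walk has not crossed $\bar f$. For a blocked step, both equal the probability that the walk has not used $(s,a)$.

Kill the walk before each step with probability $1-\theta$. Then $\Phi=(1-\theta)\sum_t\theta^t\varphi_t$ is the probability that it is killed before completing its task. Define $\Phi'$ similarly. Since $\varphi_t$ is nonincreasing,

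$$(1-\theta^{t+1})\varphi_t\le\Phi\le t(1-\theta)+\varphi_t, \tag{A1}$$

and the same holds for $\varphi_t'$ and $\Phi'$.

*The lattice.* Let $G_0$ and $G_1$ be the expected numbers of visits of the killed walk to $s$ and $s'$, and put $p=\theta/d$. The expected numbers of crossings of $f$, of $\bar f$, and of either are $pG_0$, $pG_1$, and $p(G_0+G_1)$. Given at least one such crossing, they are $1+pG_1$, $1+pG_1$, and $1+p(G_0+G_1)$. The ratios are the crossing probabilities, so inclusion–exclusion gives

$$\Phi=\frac{2-p(G_0-G_1)}{1+pG_1}-\frac1{1+p(G_0+G_1)},\qquad \Phi'=\frac1{1+pG_1}.$$

Since $G_0=1+\theta G_1$, we have $G_0-G_1\to1$ as $\theta\to1$. For $D\ge3$, we have $G_0\to G$, which proves (ii).

For $D=2$, the return probability at time $2t$ is asymptotic to $1/(\pi t)$, so $G_0\sim\pi^{-1}\ln\frac1{1-\theta}$. Hence $\Phi\sim5/G_0$ and $\Phi'\sim4/G_0$. Use the left side of (A1) with $1-\theta=(\ln t)/t$ and the right side with $1-\theta=1/(t\ln^2t)$. This gives $\varphi_t\sim5\pi/\ln t$ and $\varphi'_t\sim4\pi/\ln t$. Summing over $t$ proves (i).

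*Planar mazes.* The killed walk is the walk on an electrical network (Lyons and Peres, 2016, Chapter 2). Edges have conductance $1$, blocked actions are loops of weight $1$, and each cell is joined to a ground vertex with conductance $4(1-\theta)/\theta$.

For a blocked step, $\Phi=u_s/(1+u_s)$, where $u_s$ is the effective conductance from $s$ to the ground. By Rayleigh monotonicity, $u_s$ is at most its lattice value $1/(pG_0)\sim4/G_0$.

For an edge $\{s,s'\}$, reduce the rest of the network to a triangle. Let its conductances be $u$ from $s$ to the ground, $v$ from $s'$ to the ground, and $w$ between $s$ and $s'$. Both $u+v$ and $u+w$ are effective conductances between sets of terminals, so neither exceeds its lattice value.

On the lattice, $u=v$. With the edge restored, the reduced Laplacian on $\{s,s'\}$ is the inverse of $p\begin{pmatrix}G_0&G_1\\G_1&G_0\end{pmatrix}$. Comparing eigenvalues gives

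$$u=\frac1{p(G_0+G_1)}\sim\frac2{G_0},\qquad u+2(w+1)=\frac1{p(G_0-G_1)}\to4.$$

Thus, in every planar maze, $u+v\le(4+o(1))/G_0$ and $w\le1+o(1)$.

Watched only at $s$ and $s'$, the walk can be represented by a continuous-time chain. It switches through the edge at rate $1$, switches by other routes at rate $w$, and is killed at rates $u$ and $v$. The probability of being killed before completing a task is at most the expected integral of the killing rate along the unkilled chain. That chain is symmetric in $s$ and $s'$. Hence the sum of $\Phi$ over the two directions of the edge is at most $u+v$ times the mean completion time, and likewise for $\Phi'$.

Starting at its tail, a specified directed edge is crossed after mean time $1+w/(1+w)$. Indeed, the chain spends mean time $1$ at the tail and makes on average $w$ excursions, each of mean length $1/(1+w)$. Crossing both directions therefore takes mean time

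$$2+\frac{w}{1+w}\le\frac52+o(1),$$

and crossing $\bar f$ from $s$ takes mean time $\frac1{1+w}+1+\frac w{1+w}=2$.

The averages of $\Phi$ and $\Phi'$ over the two directions are consequently at most $(5+o(1))/G_0$ and $(4+o(1))/G_0$. Apply (A1) and sum over $t$, noting that each pair $(s,a)$ has probability $1/(4n)$ at each time. This gives the two expectations in (iii). It also gives the bound for a single edge, because the first crossing of an edge is novel. ■

**Lemma A2.** *In any maze, let $N$ be the expected number of novel steps in a window of $T<m$ steps from a uniform cell. The kept fraction of Algorithm 1 is at most $(N/T)/(1-T/m)$. With new steps in place of novel steps, this also bounds the frequency of insertions.*

*Proof.* The table is always correct, so a step without an insertion is OP. Call a step a *hit* if the table contains $(x,a)$ and, for a move, also $(x+a,-a)$. A hit leaves the table unchanged and is OPM.

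Let $\mu$ be the stationary frequency of the other steps. Each erasure needs $m$ insertions, so a window contains an erasure with probability at most $T\mu/m$. In a window without one, every step that is not novel is a hit. Hence $T\mu\le N+T^2\mu/m$, which is the first claim. For the second, repeat the argument with $\mu$ equal to the frequency of insertions. ■

*Proof of Theorem 1.* The offsets visited since the last erasure form a connected set of at most $m$ points containing $0$. Such a set is described by a tour of at most $2m$ steps, and each point has at most $(|O|+1)^d$ possible table contents. Thus at most $C^m$ beliefs occur over all mazes, for a constant $C$. Take $m=\lfloor\log_Ck\rfloor$ and $T=\lfloor m/\ln m\rfloor$. Then $T/m\to0$ and $\ln T\sim\ln\ln k$, so Lemmas A1(iii) and A2 apply. ■

### A2. Proof of Theorem 2

We begin with a special case of the bidirectionality established by Itoh *et al.*

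**Lemma A3.** *In a maze, an OPM pair $(b,a)$ that causes a move determines the labels of the crossed edge in both directions.*

*Proof.* Let $(b',a')$ be an OP pair that leads back to $b$. Repeating $aa'$ from any $(s,b)\in R$ produces the same two observations each time, and hence the same displacement. The maze is finite, so this displacement is zero. Thus $a'=-a$, and the two predictable observations are the two labels. ■

We also use the following inequality (Finner, 1992). Let $F_i\ge0$ be functions of independent random variables, and let $\beta_i\ge0$. Suppose that, for each variable, the weights $\beta_i$ of the functions depending on it sum to at most $1$. Then

$$\mathbb E\prod_iF_i^{\beta_i}\le\prod_i(\mathbb EF_i)^{\beta_i}.$$

**Lemma A4.** *Let $D\ge2$, $k\to\infty$, $k=o(n/\ln n)$, and $T=\lceil\ln k\,(\ln\ln k)^2\rceil$. With high probability, the random room satisfies $\kappa_k\ge(1-o(1))\Lambda_T/T$ and $\kappa_k^{\rm OP}\ge(1-o(1))\Lambda_T'/T$.*

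*Proof.* An *announcer* is an update function on $k$ beliefs together with a table. For each $(b,a)$, the table gives either nothing or claimed labels for both directions of the edge about to be crossed. There are $Q=2^{O(k\ln k)}$ announcers.

*One window.* Fix an announcer, a cell $s$, an action sequence $\omega\in A^T$, and an initial belief. The path does not depend on the labels. Call an announced label a *guess* if it has been neither observed nor announced before, and stop at the first false announcement.

Reveal each label when it is first observed or announced. Given everything revealed earlier, a guess is correct with probability $1/r\le1/2$. Let $Y(s,\omega)$ be the largest number of correct guesses over the $k$ initial beliefs. Then $\Pr(Y(s,\omega)\ge y)\le k2^{-y}$ for integers $y\ge0$, so

$$\mathbb E\,2^{Y(s,\omega)/2}\le4k.$$

*All windows.* Let $\bar Y$ be the average of $Y(s,\omega)$ over $s$ and $\omega$. Let $\eta$ be the largest probability that a uniform pair $(s,\omega)$ crosses a given edge. We have $\eta=O(\Lambda_T/n)$. For $D=2$ this is Lemma A1(iii), and for $D\ge3$ it follows from $\eta\le T/n$ and Lemma A1(ii).

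The variable $Y(s,\omega)$ depends only on the two labels of each crossed edge. Finner's inequality, with all weights equal to $1/(\eta nd^T)$, gives

$$\mathbb E\,2^{\bar Y/(2\eta)}\le(4k)^{1/\eta}.$$

By Markov's inequality and a union bound, with probability at least $1-2^{-k}$ every announcer satisfies

$$\bar Y\le2\log_2(4k)+2\eta(\log_2Q+k)=O\Big(\ln k+\Lambda_T\frac{k\ln k}{n}\Big)=o(\Lambda_T). \tag{A2}$$

*The kept fraction.* Fix a room satisfying (A2), any FSM, and any region $R$. By Lemma A3, the OPM moves define an announcer that never errs when started in $R$. If a novel move is OPM, then one label of its edge is guessed at that step or earlier. Thus at most $Y(s,\omega)$ edges carry a novel OPM step.

Fix $J\ge2$, and count only the first $J$ novel steps on each edge. After a novel crossing, the next action reverses it with probability $1/d$, and after that reversal the edge has no further novel steps. A crossed edge therefore has at least $i\ge2$ novel steps with probability at most $(1-1/d)^{i-2}$. On the lattice, the expected number of crossed edges is at most $\Lambda_T$. Hence the expected number of uncounted novel steps is at most $d(1-1/d)^{J-1}\Lambda_T$.

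Now take a stationary window. Its initial cell is uniform, and with probability $1-o(1)$ it is farther than $T$ from the boundary. In that case, all but at most $JY(s,\omega)$ counted steps are kept. Therefore

$$T\kappa_k\ge(1-o(1))\big(1-d(1-1/d)^{J-1}\big)\Lambda_T-J\bar Y.$$

Use (A2), let $n\to\infty$, and then let $J\to\infty$.

For $\kappa_k^{\rm OP}$, let the tables announce only the forward label. The proof of (A2) is unchanged, and every new OP move is a guess. Thus $T\kappa_k^{\rm OP}\ge(1-o(1))\Lambda_T'-\bar Y$. Since $\Lambda'_T=\Theta(\Lambda_T)$, the claim follows. ■

*Proof of Theorem 2.* Combine Lemmas A1(i) and A4, using $\ln T\sim\ln\ln k$. The matching upper bounds are given by Theorem 1. ■

### A3. Proof of Theorem 3

A fixed set of $t$ directed edges has the same labels as a fixed nonzero translate with probability $r^{-t}$. This is true even if the two sets overlap, because the $t$ equalities contain no cycle. We use this fact for both bounds.

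**Lower bound.** Put $m_0=\lceil3\log_2n\rceil$. At most $2^{3m_0+1}$ lattice trees with $m_0$ cells contain a given root, since a tree is described by four bits at its root and three at each other cell. Each tree has $2(m_0-1)$ directed edges, and

$$n^2\,2^{3m_0+1}\,16^{1-m_0}\to0.$$

Hence, with high probability, no such tree agrees in both directions with a nonzero translate.

Suppose that $(s,b)$ and $(\tilde s,b)$ lie in $R$ and $s\ne\tilde s$. Let $X$ be the set of cells reachable from $(s,b)$ by OPM steps. The same actions from $(\tilde s,b)$ produce the same beliefs and translated moves. By Lemma A3, $X$ is connected by edges that agree with their translates in both directions. Thus $|X|<m_0$.

At most $k\le n/2$ cells are the only cell occurring with some belief. The preceding paragraph therefore applies to a stationary pair $(s,b)$ with probability at least $1/2$. Away from the boundary, the walk is at any given cell after $T$ steps with probability $O(1/T)$. For a suitable $T=O(m_0)$, it is then outside $X$ with probability at least $1/2$, in which case some step was kept. Hence $T\kappa_k\ge1/4-o(1)$, as required.

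**Upper bound.** Put $\ell=\ln n$ and $\lambda=\ln\ell$. The *patch* of a cell consists of the directed edges with both ends within distance $\rho=\lfloor c_0\sqrt\ell\rfloor$ of it. Choose the constant $c_0>0$ so that the number $m$ of these edges satisfies $r^m\le\sqrt n$. Set

$$g=\lfloor\rho/\lambda^3\rfloor,\qquad j=\lceil\lambda\rceil,\qquad H=g\lceil\ell^5\rceil,\qquad h=\lceil\log_r(n/H^2)\rceil=\Theta(\ell).$$

A *station* is a cell whose coordinates are divisible by $g$. It is *inner* if its patch lies in the room. A *beacon* is a cell whose coordinates are divisible by $H$ and whose distance from the boundary is at least $H$. The *signature* of a beacon is the sequence of labels on the path of $h$ steps to its right.

*Properties of the room.* The following hold with high probability.

(R1) At most $\nu=\lceil4n/(H^2r^m)\rceil$ inner stations have any given residue modulo $H$ and given patch labels.

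(R2) At most $\ell$ beacons have any given signature.

(R3) No directed self-avoiding path of length at least $\ell^2$ has the same labels as a nonzero translate.

For (R1), patches with the same residue are disjoint. Each count is thus binomial with mean at most $\nu/2$, and it exceeds $\nu$ with probability at most $e^{-\nu/6}$. There are at most $H^2\sqrt n$ counts, and $\nu\ge n^{1/3}$. For (R2), there are at most $r^h$ beacons with independent signatures, so the failure probability is at most $r^h/\lceil\ell\rceil!\to0$. For (R3), it is at most $4n^2(3/4)^{\ell^2}\to0$. Fix a room with these properties.

*Keys.* For $1\le i\le j$, a *probe of level $i$* is a directed edge going from distance $i-1$ to distance $i$ from some station. Levels are well defined because $2j<g$.

For an inner station $\sigma$, let $z_i$ be the label of the $i$-th edge on the path to its right, which is a probe of level $i$. Subtract $z_i$ modulo $r$ from the label of every probe of level $i$ in the patch of $\sigma$. Call the result the *masked patch*. It is zero on $j$ specified edges, so it has at most $r^{m-j}$ possible values.

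The *key* of $\sigma$ consists of its residue modulo $H$, its masked patch, and its rank among the inner stations with the same residue and the same unmasked patch. The key and $z_1,\dots,z_j$ together determine $\sigma$. By (R1), the number of keys is

$$K\le(H/g)^2r^{m-j}\nu=O\big(n/(g^2r^j)\big).$$

*The FSM.* The machine applies the following rule initially and whenever its current cell $x$ becomes known. If $x$ is within distance $2\rho$ of the boundary, it stores $x$, so the next cell is also known. Otherwise it selects a nearest station $\sigma$ and enters the first of three modes.

1. **Cruising.** It stores the key of $\sigma$ and updates the offset $x-\sigma$. On entering a station, it starts reading. Otherwise, when the offset reaches length $\rho-j$, it starts searching.

2. **Reading.** Let $\tau$ be the station entered. It stores the key, $\tau-\sigma$, $x-\tau$, and the digits $z_i$ found so far. When it first reaches distance $i$ from $\tau$, it crosses a probe of level $i$ in the patch of $\sigma$. The observed label minus the masked label is $z_i$. After $z_j$ is found, $\sigma$ and hence $x$ are known.

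3. **Searching.** It forgets the key but tracks its position modulo $H$. It waits until that position is $0$ and then makes an *attempt*, tracking its offset from the starting cell of the attempt.
   - (a) Until the offset reaches length $h^3$, it keeps a vector in $\mathbb Z_r^h$, initially zero. Whenever it crosses the $i$-th edge of the rightward path from the starting cell, it writes the observation into entry $i$.
   - (b) It treats the next $q=\lceil\log_4\ell\rceil$ actions as an index into the list of beacons having this vector as their signature.
   - (c) It assumes that the attempt began at the selected beacon, and checks each observation against this assumption until the offset reaches length $2h^3$. If all checks succeed, it accepts the assumed cell as known.

   A blocked step, an invalid index, or a failed check returns the machine to waiting.

An accepted cell is always correct. Indeed, erasing the loops of the path in (c) leaves a self-avoiding path of length at least $h^3-q\ge\ell^2$, to which (R3) applies. Thus every reachable cruising belief has the correct key and offset. Let $R$ be any closed strongly connected region reachable from the start.

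*Number of beliefs.* Since $r^j\ge\ell$, cruising uses $O(K\ell)=O(n/g^2)$ beliefs. Reading uses

$$O\big(K(\rho/g)^2j^2r^j\big)=O(n\lambda^{14}/\ell).$$

Searching uses $H^2+O(r^hh^6\ell)=O(n/g^2)$, and the boundary uses $O(\rho\sqrt n)$. For large $n$, the total is at most $n\lambda^{15}/\ell$.

*Time spent searching.* We use a standard estimate (Lawler, 1991, Section 1.6). There is a constant $c_1>0$ such that a walk on $\mathbb Z^2$, started within distance $\alpha\ge2$ of $y$, visits $y$ before reaching distance $\beta\ge4\alpha$ from $y$ with probability at least

$$c_1\,\frac{\ln(\beta/\alpha)}{\ln\beta}. \tag{A3}$$

First, a search rarely begins. While the machine is cruising, some station other than the current cell lies within distance $g$. By (A3), the walk enters it before getting $4g$ away from it with probability $\Omega(1/\lambda)$. Such a trial displaces the walk by at most $5g$. A cruising period starts with an offset of length at most $g$, so it ends in a search only after $\Omega(\lambda^3)$ failed trials. This has probability $e^{-\Omega(\lambda^2)}$.

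Second, an attempt from a beacon succeeds with probability at least $\ell^{-O(1)}$. Divide (a) into rounds that start at the beacon. By (A3), each signature edge is crossed before distance $h^2$ is reached with probability at least some constant $c_2>0$. With probability at least $c_2/2$, a fraction at least $c_2/2$ of the still uncrossed signature edges is therefore crossed. By (A3) again, the walk then returns to the beacon before reaching distance $h^3$ with probability at least $c_1/3$. Hence $O(\ln h)$ successful rounds record the whole signature, and this happens with probability at least $h^{-O(1)}$. By (R2), the correct beacon is then selected with probability $4^{-q}\ge1/(4\ell)$, and all checks succeed. An attempt from a beacon lasts $O(h^6)$ steps on average.

Third, a beacon is reached quickly. Join each cell to a beacon by a path of length $O(H)$. Each edge lies on $O(H^2)$ of these paths. For a function $F$ vanishing on the beacons, the Cauchy–Schwarz inequality gives

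$$\sum_xF(x)^2\le O(H^3)\sum_{\text{edges }\{x,y\}}(F(x)-F(y))^2.$$

The symmetric nonnegative matrix of the walk killed at the beacons thus has norm at most $1-\Omega(H^{-3})$. From any cell, the walk avoids the beacons for $t$ steps with probability at most $\sqrt n\,e^{-\Omega(t/H^3)}$. Its mean hitting time is therefore $O(H^3\ell)$. An attempt started at a non-beacon cannot still be running at that time, because $2h^3<H$.

It follows that a search lasts $\ell^{O(1)}$ steps on average, wherever it begins. At most one cruising period begins per step. The long-run frequency of steps that enter or belong to a search is thus at most $e^{-\Omega(\lambda^2)}\ell^{O(1)}=o(1/\ell)$.

*Kept fraction.* The stationary cell is uniform. Steps from cells within distance $j+1$ of a station or $2\rho$ of the boundary therefore have frequency

$$O(j^2/g^2+\rho/\sqrt n)=O(\lambda^8/\ell).$$

Apart from these and the search steps, every step joins two cruising beliefs with the same key. Neither of its ends is a station, and its edge is not a probe in either direction. The key thus gives both labels, and the reverse action restores the earlier belief. Such a step is OPM.

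The kept fraction is consequently $O(\lambda^8/\ell)$, which is at most $\lambda^9/\ell$ for large $n$. ■
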